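# Achieving $\widetilde{\mathcal O}(\sqrt T)$ Regret in Average-Reward Factored POMDPs with Unknown Observation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward POMDPs whose hidden state consists of $N$ interacting components, each read by its own noisy sensor. The learner knows neither the transition nor the observation model, and it follows a single trajectory without resets. Existing regret bounds for this problem are exponential in $N$. We impose the usual minimum-probability and weakly revealing conditions only component by component. We then prove that optimistic maximum likelihood, preceded by a short open-loop phase, has regret $\widetilde{\mathcal O}(\tau(D+\sqrt N)N^3\sqrt T)$ against the optimal policy. Here $D$ is the bias span and $\tau$ is the forgetting time of the filter. For weakly coupled networks both are bounded automatically, and the regret is $\widetilde{\mathcal O}(N^4\sqrt T)$. With no forgetting assumption, the regret is $\widetilde{\mathcal O}(N(DT)^{2/3})$. The transition matrices may be singular and the model need not be identifiable. The analysis shows that two models that nearly agree on local three-step experiments differ by a product of local operators close to the identity. As a result, the learning problem becomes linear up to second-order terms.

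## 1 INTRODUCTION

In average-reward reinforcement learning under partial observability, an agent must learn, track the hidden state and collect reward along one trajectory. Russo et al. (2025a) showed that $\widetilde{\mathcal O}(\sqrt T)$ regret against the optimal policy is attainable when the observation model is known. Russo et al. (2025b) extended this to unknown observation models. Both works assume that all transition probabilities are bounded below and that the observation matrix is well conditioned.

These guarantees are informative only for small hidden state spaces. A power grid, a fleet of machines or a population of patients is described by many variables, each with its own imperfect sensor. With $N$ variables there are exponentially many states, and the smallest transition probability is exponentially small. The revealing constant is the product of $N$ local constants, so it is typically exponentially small too.

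When the state is observed, a sparse interaction graph removes this exponential cost, because each local transition can be estimated by counting. With unknown sensors, three obstacles appear. The local parameters need not be identifiable. Translating between the hidden states of two candidate models can amplify errors by a factor exponential in $N$. Finally, a good policy chooses its actions from the very observations that one would use to estimate the model, so some local experiments are never performed on-policy. This paper overcomes all three.

**Contribution** Our results are the following.

- We prove a regret bound of order $\sqrt T$, polynomial in $N$, for factored POMDPs with unknown transitions and unknown sensors (Theorem 6.1). The order in $T$ is optimal up to logarithms. To our knowledge, no earlier regret bound for this non-episodic setting is polynomial in $N$.
- We prove a bound of order $NT^{2/3}$ whose only global assumption is a bounded bias span (Theorem 6.2).
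- We verify the global assumptions for independent and for weakly coupled components (Proposition 4.5), and we extend both theorems to an unknown interaction graph (Corollary 6.3).
- We show that the predictions of all models surviving the open-loop phase are linear, up to second order, in a common feature vector of dimension $\mathcal O(N)$ (Lemma 5.4). This is what yields $\sqrt T$ without identifying the model.

## 2 RELATED WORKS

**Learning in POMDPs** In the episodic setting, weakly revealing POMDPs are learnable with observable operators (Jin et al., 2020, building on Hsu et al., 2012) and with optimistic maximum likelihood (Liu et al., 2022). Our algorithm is a version of the latter. In the average-reward setting, Azizzadenesheli et al. (2016) compete with memoryless policies. Xiong et al. (2022) obtain $T^{2/3}$ regret against the optimal policy, and Jafarnia-Jahromi et al. (2022) analyze posterior sampling with known sensors. The $\sqrt T$ bounds of Russo et al. (2025a,b) are the closest to ours. Zhang et al. (2026) convert likelihood gaps into parameter errors under conditioning assumptions on the transitions. None of these works exploits a factored state. Appendix A compares the bounds.

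**Factored models** Fully observed factored MDPs admit polynomial guarantees (Kearns and Koller, 1999; Osband and Van Roy, 2014), which in the non-episodic case depend on the diameter or bias span (Xu and Tewari, 2020). Factored POMDPs go back to Boutilier and Poole (1996), and Katt et al. (2019) give a Bayesian learning method for them. Restless bandits (Ortner et al., 2012; Jiang et al., 2023) concern components that do not interact. High-dimensional filters are stable under weak interactions (Rebeschini and van Handel, 2015a), but can undergo phase transitions (Rebeschini and van Handel, 2015b). Daskalakis and Pan (2017) compare fully observed Bayesian networks through local marginals. Bresler et al. (2008) show that unknown noise can destroy identifiability.

**Borrowed ideas** Realizing a local change of hidden variables as a local operator on visible ones is a device from tensor networks (Pérez-García et al., 2008). The positivity argument in Lemma 5.3 is the standard one for polymer models (Kotecký and Preiss, 1986; Dobrushin, 1996). Writing two nearby experiments as mixtures over biased coins follows the classical simulation method of Demkowicz-Dobrzański et al. (2012). Exploring first so that a nonlinear problem becomes almost linear appears in Jun et al. (2019). The determinant argument is that of Abbasi-Yadkori et al. (2011).

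## 3 PRELIMINARIES

**Factored POMDP** Write $[n]=\{1,\dots,n\}$. There are $N$ components, each with a hidden state in $[S]$, an observation in $[O]$ and a local action in $[A]$. Joint actions lie in a known nonempty set $\mathcal A\subseteq[A]^N$, which can encode a single global action or a budget constraint. Component $i$ has a known parent set $\mathrm{pa}(i)\subseteq[N]$. Every component has at most $\Delta\ge1$ parents and at most $\Delta$ children.

A model is a tuple $\theta=(\nu_i,\mathbb T_i,\mathbb O_i)_{i\in[N]}$. Initially $x_1^i\sim\nu_i$ independently. At step $t$ the agent chooses $a_t\in\mathcal A$. Then, with all draws independent,
$$y_t^i\sim\mathbb O_i(\cdot\mid x_t^i,a_t^i),\qquad x_{t+1}^i\sim\mathbb T_i(\cdot\mid x_t^{\mathrm{pa}(i)},a_t^i).$$
The agent sees $y_t$ and earns $r(a_t,y_t)$, where $r$ is an arbitrary known function with values in $[0,1]$.

**Beliefs and Bellman equation** The belief $b_t$ is the law of $x_t$ given the first $t-1$ actions and observations. Let $\mathcal B_\theta$ be the countable set of beliefs reachable in model $\theta$. Let $p_\theta(y\mid b,a)$ be the probability of observing $y$, and let $b^{a,y}$ be the updated belief. The Bellman equation is
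$$\rho(\theta)+h_\theta(b)=\max_{a\in\mathcal A}\sum_y p_\theta(y\mid b,a)\big[r(a,y)+h_\theta(b^{a,y})\big],\qquad b\in\mathcal B_\theta. \tag{1}$$
If $h_\theta$ is bounded, then $\rho(\theta)$ is the optimal average reward over all history-dependent policies.

**Notation** We write $p_{\theta,t}$ for the law of $y_t$ given the past and $a_t$ in model $\theta$. For the true model $\theta^*$ we write $p_t$. The log-likelihood is $\mathcal L_t(\theta)=\sum_{k\le t}\log p_{\theta,k}(y_k)$. We set $\mathrm H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, so that $\|p-q\|_1\le2\mathrm H(p,q)$.

## 4 PROBLEM FORMULATION

The first two assumptions are local versions of those of Russo et al. (2025a).

**Assumption 4.1 (Local minimum values).** All entries of $\nu_i$ and $\mathbb T_i$ are at least $\epsilon>0$. Moreover, $\sum_s\mathbb O_i(o\mid s,a)\ge\epsilon$ for all $i,o,a$.

The condition on the sensors is additional. It says that every symbol is emitted by some state, and it allows zero entries. The condition on $\nu$ holds one step after any fixed state.

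**Assumption 4.2 (Locally weakly revealing).** Every $O\times S$ matrix $\mathbb O_i(\cdot\mid\cdot,a)$ has $S$-th singular value at least $\alpha>0$.

The remaining two assumptions are global.

**Assumption 4.3 (Bias span).** Equation (1) has a solution with $0\le h_\theta\le D$, where $D\ge1$.

**Assumption 4.4 (Forgetting in the mean).** There is $\tau\ge1$ such that, for every $b\in\mathcal B_\theta$, every deterministic policy and every $\ell\ge0$, the system started from $x_1\sim b$ satisfies
$$\mathbb E\,\big\|\Pr(x_{\ell+1}=\cdot\mid x_1,y_{1:\ell})-\Pr(x_{\ell+1}=\cdot\mid y_{1:\ell})\big\|_1\le e^{N-\ell/\tau}.$$

Assumption 4.4 is required only on average over the observations, as in Golowich et al. (2022). It is used in Theorem 6.1 but not in Theorem 6.2.

**Proposition 4.5.** *Suppose that Assumption 4.1 holds.*

*(a) If $\mathrm{pa}(i)\subseteq\{i\}$ for all $i$, then Assumptions 4.3 and 4.4 hold with $D=N/\epsilon$ and $\tau=1/\epsilon$.*

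*(b) If $\mathbb T_i(s\mid x,a)\le e^g\,\mathbb T_i(s\mid\tilde x,a)$ for all $i,s,x,\tilde x,a$, with $g\le1/(128\Delta^3)$, then they hold with $D=4N(1+\log(1/\epsilon))$ and $\tau=1$.*

Viewing the whole system as one component, part (a) also shows that $D$ and $\tau$ are always finite.

**Learning Objective** The learner knows $T$ and a class $\Theta\ni\theta^*$ whose members satisfy the assumptions in force, with common constants. For instance, $\Theta$ may contain all such models. The regret is
$$\mathcal R_T=T\rho(\theta^*)-\sum_{t=1}^T r(a_t,y_t).$$
As in the works above, our guarantees are statistical. We assume oracles for likelihood maximization and optimistic planning.

Put $\kappa=2OA/(\epsilon\alpha)$ and $\iota=\log(2NT/\delta)$ for a confidence level $\delta\in(0,1)$. The symbols $C,C_0,C_1,\dots$ denote positive quantities bounded by $\kappa^{p(\Delta)}$ for a fixed polynomial $p$. They do not depend on $N,T,D,\tau$ or $\delta$, and $C$ may change from line to line.

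## 5 LOCAL COMPARISON OF MODELS

We compare $\theta^*$ with a candidate $\theta'$, both satisfying Assumptions 4.1 and 4.2. Primes denote quantities of $\theta'$.

**The space-time network** Fix actions $a_{1:t}$. Order the nodes $v=(k,i)\in[t]\times[N]$ lexicographically, and call $k$ the layer of $v$. For $k\ge2$ the parents of $(k,i)$ are the nodes $(k-1,j)$ with $j\in\mathrm{pa}(i)$. Nodes in the first layer have no parents. Each node has a kernel $\mathbb T_v$ and a sensor $\mathbb O_v$, and
$$P(y)=\sum_x\prod_v\mathbb T_v(x_v\mid x_{\mathrm{pa}(v)})\,\mathbb O_v(y_v\mid x_v).$$
We write $P_W$ for the marginal on a set $W$ of nodes, and $\mathbb O_W$ for the tensor product of the sensors in $W$.

**Gates** Let $F_v$ be the $O\times O$ matrix whose first $S$ columns are those of $\mathbb O'_v$, and whose other columns form an orthonormal basis of their orthogonal complement. Then $\|F_v\|_2\le\sqrt S$ and $\|F_v^{-1}\|_2\le1/\alpha$. Put $F_W=\bigotimes_{w\in W}F_w$.

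Extend $\mathbb T'_v(z_v\mid z_{\mathrm{pa}(v)})$ to arguments in $[O]$ as follows. It is zero if $z_v\notin[S]$. It equals $1/S$ if $z_v\in[S]$ and some parent value is outside $[S]$. For $\mathrm{pa}(v)\subseteq W\subseteq\{w<v\}$ and a function $f$ of $y_W$, define
$$G_vf=F_{W\cup v}\big(\mathbb T'_v\cdot F_W^{-1}f\big).$$
The gate $G_v$ acts only on the coordinates $\mathrm{pa}(v)$ and creates the coordinate $y_v$. By construction,
$$\sum_{y_v}G_vf=f,\qquad P'_{W\cup v}=G_vP'_W. \tag{2}$$
For $v$ outside the first layer, the second identity holds whatever the law of the first layer. We write $G_{\ge v}$ and $G_{>v}$ for the corresponding gates applied in increasing order.

**Defects** Let $R=\mathrm{pa}(v)$. Let $B$ be the Markov blanket of $R$ among the nodes before $v$. It consists of the parents of $R$, the children of $R$ that precede $v$, and the parents of those children, with $R$ itself removed. Put $U=R\cup B$. With probabilities computed under $\theta^*$, define
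$$e_v(x_B)=\Pr(y_{R\cup v}=\cdot\mid x_B)-G_v\Pr(y_R=\cdot\mid x_B),\qquad \gamma_v=\max_{x_B}\|e_v(x_B)\|_1 .$$
We always have $\gamma_v\le C$. Let $\gamma(\theta')$ be the largest $\gamma_v$ over all nodes in layers $k\ge3$ and all action sequences. The defect can vanish even when the parameters of the two models are far apart.

Let $I_i$ be the set of components within distance 5 of $i$ in the undirected interaction graph. Choose $\mathcal W\subseteq\mathcal A^3$ so that, for every $i$, every triple in $\mathcal A^3$ agrees on $I_i$ with some member of $\mathcal W$. One representative per local pattern suffices, so we take $|\mathcal W|\le CN$.

**Lemma 5.1.** *Suppose that for every triple in $\mathcal W$ there are $b\in\mathcal B_{\theta^*}$ and $b'\in\mathcal B_{\theta'}$ such that the laws of the three observations produced by this triple, in the two models from these beliefs, are within $\varepsilon$ in $\ell_1$. Then $\gamma(\theta')\le C\varepsilon$.*

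The next lemma turns each defect into a small local operator on the full observation sequence.

**Lemma 5.2.** *For every node $v$ there are linear maps $E_v$ and $K_v$ with the following properties.*

1. *$P_{\le v}=(G_v+E_v)P_{<v}$, and $\sum_{y_v}E_vf=0$ for all $f$. The maps $G_v$ and $E_v$ do not depend on layers or actions later than the layer of $v$.*
2. *$G_{>v}E_vf=K_vG_{\ge v}f$ for every function $f$ of $y_{<v}$.*
3. *$K_v$ acts on a set $Z_v$ of at most $15\Delta^5$ coordinates, all within bounded distance of $v$. Its entries are at most $C\gamma_v$ in absolute value.*
4. *For $v=(k,i)$ with $k\ge3$, the matrix $K_v$ depends on the network only through $i$, whether $k=t$, and the actions on $I_i$ in steps $k-2,\dots,\min(k+1,t)$.*

*Consequently, for every node $v_0$,*
$$P=(I+K_{(t,N)})\cdots(I+K_{v_0})\,G_{\ge v_0}P_{<v_0}. \tag{3}$$

### 5.1 Feedback Policies and Linear Structure

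Formula (3) has two consequences for adaptively chosen actions. The first needs no forgetting.

**Lemma 5.3.** *Let $\bar\gamma_v$ bound $\gamma_v$ for all action sequences. For every deterministic policy $\pi$, the laws $P^\pi$ and $P'^\pi$ of $y_{1:t}$ satisfy*
$$\sum_y\frac{P^\pi(y)^2}{P'^\pi(y)}\le\prod_v\big(1+C_0^2\bar\gamma_v^2\big).$$

For the second, let $\Theta_0$ be a finite set of models satisfying Assumptions 4.1, 4.2 and 4.4, and put
$$\beta=\log\frac{4|\Theta_0|}{\delta},\qquad \ell=\big\lceil\tau(N+5N\log\kappa+\beta+2\log T)\big\rceil,\qquad n=N(\ell+1). \tag{4}$$

**Lemma 5.4.** *Run any deterministic algorithm in $\theta^*$. There are a dimension $d\le CN$, vectors $u(\theta)\in\mathbb R^d$, and features $\phi_t(y)\in\mathbb R^d$ with $\|\phi_t(y)\|_1\le Cn$, such that the features depend only on $\theta^*$ and the history and the following holds with probability at least $1-\delta/4$. For every $\theta\in\Theta_0$ with $\eta:=C_1n\gamma(\theta)\le1/16$, every $\ell+3\le t\le T$ and every $y$,*
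$$\left|\frac{p_{\theta,t}(y)}{p_t(y)}-1-\langle u(\theta),\phi_t(y)\rangle\right|\le8\eta^2+\frac2T .$$
*Moreover, $\|u(\theta)\|_\infty\le1$ and $|\langle u(\theta),\phi_t(y)\rangle|\le2\eta$ for these $\theta$.*

The remainder is quadratic in the defect. About $\sqrt T$ open-loop steps make the defect of order $T^{-1/4}$, and hence the remainder of order $T^{-1/2}$. The linear term is then handled on-policy by optimism. The learner never needs to compute $u$ or $\phi_t$.

## 6 LOCAL-OMLE ALGORITHM

Divide the space of table entries into cubes of side $\delta/(4NOT^2)$. Let $\Theta_0$ contain one member of $\Theta$ from each cube that meets $\Theta$. A model has at most $CN$ entries, so $\beta\le CN\iota$. All ties below are broken by a fixed rule.

> **Algorithm 1: Local-OMLE**
>
> **Input:** number of repetitions $m$, epoch length $J$.
>
> 1. Play each triple in $\mathcal W$ exactly $m$ times. This takes $t_0=3m|\mathcal W|$ steps.
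> 2. Set $\mathcal C_0=\{\theta\in\Theta_0:\mathcal L_{t_0}(\theta)\ge\max_{\Theta_0}\mathcal L_{t_0}-2\beta\}$.
> 3. For epochs $k=1,2,\dots$, with $t$ the number of steps played so far:
>    - Set $\mathcal C_k=\{\theta\in\mathcal C_0:\mathcal L_t(\theta)\ge\max_{\Theta_0}\mathcal L_t-2\beta\}$. If this is empty, use $\mathcal C_0$.
>    - Choose $\theta_k\in\arg\max_{\theta\in\mathcal C_k}\rho(\theta)$.
>    - For $J$ steps, play a maximizer in (1) for $\theta_k$, at the belief that $\theta_k$ computes from the whole history.

**Theorem 6.1.** *Under Assumptions 4.1–4.4, run Algorithm 1 with $m=\lceil n\sqrt{\beta T}\rceil$ and $J=\lceil\sqrt T\rceil$. With probability at least $1-\delta$,*
$$\mathcal R_T\le C\,\tau\,(D+\sqrt N)\,N^3\,\iota^2\sqrt T .$$

Two-armed Bernoulli bandits are the case $N=S=1$, so the order $\sqrt T$ cannot be improved. For both classes in Proposition 4.5 the bound is $CN^4\iota^2\sqrt T$, under purely local assumptions.

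**Theorem 6.2.** *Under Assumptions 4.1–4.3, run Algorithm 1 with $m=\lceil(DT)^{2/3}\iota^{1/3}\rceil$ and $J=T$. With probability at least $1-\delta$,*
$$\mathcal R_T\le C\,N\,(DT)^{2/3}\iota^{1/3}.$$

Theorem 6.2 allows strong interactions and filters that remember their initial condition for a time exponential in $N$.

**Corollary 6.3.** *Suppose that the graph is unknown and only the bound $\Delta$ is known. With a larger set $\mathcal W$, both theorems hold with an additional factor $N^{\mathcal O(\Delta^5)}$.*

## 7 CONCLUSIONS AND FUTURE WORKS

We showed that a sparse interaction graph removes the exponential cost of a high-dimensional hidden state in average-reward learning, even when the sensors are unknown and the model cannot be identified. The regret is of order $\sqrt T$ when the filter forgets, and at most of order $T^{2/3}$ in general.

We do not know whether the exponent $2/3$ is optimal among bounds polynomial in $N$ when Assumption 4.4 is dropped. We have not optimized the powers of $N$ or the dependence on $\Delta$. Finding subclasses in which the oracles can be implemented efficiently is also left open.

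## APPENDIX ORGANIZATION

- Appendix A compares the regret bounds.
- Appendices B, C and D prove the lemmas of Section 5.
- Appendix E proves the results of Section 6.
- Appendix F proves Proposition 4.5.

## A COMPARISON WITH RELATED WORKS

The earlier results apply to a factored POMDP after it is flattened to $S^N$ states. All rows compete with the optimal policy on a single trajectory.

| | Sensors | Recovers parameters | Order in $T$ | Dependence on $N$ |
|---|---|---|---|---|
| Xiong et al. (2022) | unknown | yes | $T^{2/3}$ | exponential |
| Russo et al. (2025a) | known | yes | $\sqrt T$ | exponential |
| Russo et al. (2025b) | unknown | yes | $\sqrt T$ | exponential |
| Theorem 6.1 | unknown | not needed | $\sqrt T$ | $\tau(D+\sqrt N)N^3$ |
| Theorem 6.2 | unknown | not needed | $T^{2/3}$ | $ND^{2/3}$ |

## B PROOFS OF LEMMAS 5.1 AND 5.2

### Notation and Useful Quantities

The variable $x_v$ appears in at most $\Delta+1$ kernels, whose values lie in $[\epsilon,1]$, and one of them is normalized in $x_v$. Hence $\Pr(x_v=s\mid x_{-v},y_{-v})\ge\epsilon^{\Delta+1}$. By Assumption 4.1,
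$$\Pr(y_v=o\mid x_{-v},y_{-v})\ge\epsilon^{\Delta+2}. \tag{5}$$
Thus $P>0$. Changing one coordinate at a time gives
$$P(\tilde y)\le\epsilon^{-(\Delta+2)|Z|}P(y)\quad\text{if $y$ and $\tilde y$ differ only on $Z$.} \tag{6}$$
Every reachable belief is a mixture of product laws whose factors have entries at least $\epsilon$. Therefore, in every model,
$$b_t(x)\ge\epsilon^N,\qquad p_{\theta,t}(y)\ge\epsilon^{2N}. \tag{7}$$

Let $\mu$ be the law of the hidden states under $\theta^*$. Given $x_B$, the variables $(x_R,x_v,y_R,y_v)$ are independent of the other hidden states before $v$. So for $U\subseteq W\subseteq\{w<v\}$,
$$P_{W\cup v}-G_vP_W=\sum_{x_{W\setminus R}}\mu(x_{W\setminus R})\;\mathbb O_{W\setminus R}(\cdot\mid x_{W\setminus R})\otimes e_v(x_B). \tag{8}$$
The conditional law of $x_R$ given $x_B$ is proportional to the product of the kernels of $R$ and of its children before $v$. Hence, for $v=(k,i)$ with $k\ge3$, the vector $e_v$ depends only on $i$ and on the actions on $I_i$ in steps $k-2,k-1,k$. It does not depend on the law of layer $k-2$.

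### Proof of Lemma 5.1

By the last observation, it suffices to bound $\gamma_v$ for $v=(3,i)$ and an action triple in $\mathcal W$. Let $\widetilde P$ and $\widetilde P'$ be the two laws in the statement for that triple.

The belief $b$ is a mixture of product laws with entries at least $\epsilon$. So (8) with $W=U$ holds for $\widetilde P$, with weights $\mu(x_B)\ge\epsilon^{|B|}$. By (2), its left side equals
$$(\widetilde P-\widetilde P')_{U\cup v}-G_v(\widetilde P-\widetilde P')_U,$$
which has $\ell_1$ norm at most $C\varepsilon$. Apply the left inverse $\mathbb O_B^\dagger$ to the coordinates in $B$. Its spectral norm is at most $\alpha^{-|B|}$, and it extracts $\mu(x_B)e_v(x_B)$. Hence $\gamma_v\le C\varepsilon$. ∎

### Proof of Lemma 5.2

Define $E_v$ on the coordinates $U$, and as the identity on the others, by
$$(E_vf)(y_U,y_v)=\sum_{x_B}e_v(x_B)(y_R,y_v)\;\mathbb O_B(y_B\mid x_B)\sum_{\tilde y_R,\tilde y_B}\mathbb O_B^\dagger(x_B,\tilde y_B)\,f(\tilde y_R,\tilde y_B).$$
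Since $\mathbb O_B^\dagger\mathbb O_B=I$, the vector $E_vP_{<v}$ is the right side of (8) with $W=\{w<v\}$. By (2), $e_v$ sums to zero over $y_v$. This proves item 1. The entries of $E_v$ are at most $C\gamma_v$ in absolute value.

Next put
$$\mathcal N=\{w>v:\mathrm{pa}(w)\cap(U\cup v)\ne\emptyset\},\qquad Z_v=U\cup v\cup\mathcal N\cup\mathrm{pa}(\mathcal N).$$
Since $|U\cup v|\le5\Delta^3$, we have $|Z_v|\le15\Delta^5$. Define
$$\Psi(z)=\prod_{w\in\mathcal N}\Big(\mathbb T'_w(z_w\mid z_{\mathrm{pa}(w)})+\mathbf 1\{z_w\notin[S]\}\Big)\in[\epsilon^{|\mathcal N|},1].$$
Then $\prod_{w>v}\mathbb T'_w=\Psi\Upsilon$, where
$$\Upsilon=\prod_{w\in\mathcal N}\mathbf 1\{z_w\in[S]\}\prod_{w>v,\ w\notin\mathcal N}\mathbb T'_w$$
does not depend on $z_{U\cup v}$. Let $\widetilde E=F_{U\cup v}^{-1}E_vF_U$, and let $\mathsf S$ denote summation over $z_v$. Regarding $\Psi$ as a multiplication operator, set
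$$K_v=F_{Z_v}\,\Psi\,\widetilde E\,\mathsf S\,\Psi^{-1}F_{Z_v}^{-1}.$$

Take a function $f$ of $y_{<v}$ and put $\sigma=F^{-1}f$, where $F$ acts on all coordinates present. Then $F^{-1}G_{\ge v}f=\sigma\,\mathbb T'_v\Psi\Upsilon$. Dividing by $\Psi$ and summing over $z_v$ gives $\sigma\Upsilon$. Applying $\widetilde E$ gives $(\widetilde E\sigma)\Upsilon$. Multiplying by $\Psi$ gives
$$(\widetilde E\sigma)\prod_{w>v}\mathbb T'_w=F^{-1}G_{>v}E_vf.$$
This proves item 2.

Every factor of $K_v$ acts inside $Z_v$ and has norm at most $C$, while $\widetilde E$ has norm at most $C\gamma_v$. This gives item 3. For $v=(k,i)$, the set $Z_v$ lies in layers $k-2,\dots,k+1$ and in the components $I_i$. No kernel of layer $k-2$ enters $K_v$, which gives item 4.

Finally, items 1 and 2 give $G_{>v}P_{\le v}=(I+K_v)G_{\ge v}P_{<v}$. Iterating from $v_0$ proves (3). ∎

## C PROOF OF LEMMA 5.3

By a limiting argument we may assume $\bar\gamma_v>0$. Number the nodes $1,\dots,M$. For $s\in\mathbb R^M$ define
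$$P^s=(G_M+s_ME_M)\cdots(G_1+s_1E_1)\,1=(I+s_MK_M)\cdots(I+s_1K_1)P'. \tag{9}$$
The second equality follows from item 2 of Lemma 5.2. The map $s\mapsto P^s$ is affine in each coordinate. It gives $P'$ at $s=0$ and $P$ at $s=(1,\dots,1)$.

### First Part of the Proof

We show that $P^s>0$ whenever $|s_v|\le1/(C_0\bar\gamma_v)$ for all $v$, with $C_0$ large enough.

Call two nodes adjacent if they appear in a common kernel. Call $v$ and $w$ *linked* if $Z_v$ and $Z_w$ intersect or contain adjacent nodes. The linking graph has degree at most some $q\ge1$ that is polynomial in $\Delta$.

For a connected set $\Gamma$ in the linking graph, let $K_\Gamma$ be the ordered product of the $s_vK_v$ over $v\in\Gamma$. Let $Z=\bigcup_{v\in\Gamma}Z_v$, and let $\partial Z$ be the set of nodes outside $Z$ adjacent to it. With probabilities computed under $\theta'$, define
$$w_\Gamma(x,y)=\frac{\big[K_\Gamma{\Pr}'(y_Z=\cdot\mid x_{\partial Z})\big](y_Z)}{{\Pr}'(y_Z\mid x_{\partial Z})}.$$
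By (5), the denominator is at least $\epsilon^{(\Delta+2)|Z|}$. Item 3 of Lemma 5.2 then gives $|w_\Gamma|\le(C_2/C_0)^{|\Gamma|}$, with $C_2$ independent of $C_0$.

Expand the last product in (9) over subsets of nodes, and split each subset into its connected components $\Gamma_1,\dots,\Gamma_j$. Their supports are disjoint and mutually non-adjacent. So the operators $K_{\Gamma_l}$ commute, and the observations on the supports are independent given the hidden states outside them. Consequently
$$(K_{\Gamma_1}\cdots K_{\Gamma_j}P')(y)=\sum_xP'(x,y)\prod_{l=1}^jw_{\Gamma_l}(x,y).$$
For a set $X$ of nodes, let $\Xi(X)$ be the sum, over all subsets of $X$, of the product of $w_\Gamma$ over their components. Then $P^s(y)=\sum_xP'(x,y)\,\Xi([M])$.

We claim that $\Xi(X)\ge\Xi(X\setminus v)/2>0$ for all $v\in X$, and argue by induction on $|X|$. Let $\bar\Gamma$ consist of $\Gamma$ and the nodes linked to it. Then
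$$\Xi(X)=\Xi(X\setminus v)+\sum_{v\in\Gamma\subseteq X,\ \Gamma\text{ connected}}w_\Gamma\,\Xi(X\setminus\bar\Gamma).$$
The induction hypothesis gives $0<\Xi(X\setminus\bar\Gamma)\le2^{(q+1)|\Gamma|}\,\Xi(X\setminus v)$. At most $(eq)^k$ connected sets of size $k$ contain $v$. Taking $C_0=3eq2^{q+1}C_2$, the sum is at most $\sum_{k\ge1}3^{-k}\,\Xi(X\setminus v)=\Xi(X\setminus v)/2$ in absolute value. This proves the claim.

### Second Part of the Proof

Let $P^{s,\pi}(y)$ be $P^s(y)$ evaluated with the actions that $\pi$ chooses along $y$. Sum out the coordinates in reverse order, using (2) and item 1 of Lemma 5.2. This gives $\sum_yP^{s,\pi}(y)=1$ for every $s$.

Put $\xi_v=C_0\bar\gamma_v$. Let $\sigma$ be uniform on $\{\pm1\}^M$, and let $s(\sigma)_v=\sigma_v/\xi_v$. By the first part, each $P^{s(\sigma),\pi}$ is a probability distribution. Since $P^s$ is affine in each coordinate,
$$P'^\pi=\mathbb E_\sigma P^{s(\sigma),\pi},\qquad P^\pi=\mathbb E_\sigma\Big[P^{s(\sigma),\pi}\prod_v(1+\xi_v\sigma_v)\Big].$$
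The Cauchy–Schwarz inequality gives
$$\frac{P^\pi(y)^2}{P'^\pi(y)}\le\mathbb E_\sigma\Big[P^{s(\sigma),\pi}(y)\prod_v(1+\xi_v\sigma_v)^2\Big].$$
Summing over $y$ yields $\prod_v(1+\xi_v^2)$. ∎

## D PROOF OF LEMMA 5.4

Fix $\theta'\in\Theta_0$ and $t\ge\ell+3$, and put $s=t-\ell-1\ge2$. Consider the network for the realized actions $a_{1:t}$, and define
$$Q=G_{\ge(s+1,1)}P_{\le(s,N)}.$$
Thus $Q$ follows the true model through layer $s$ and uses the gates of $\theta'$ on the last $n$ nodes. It may have negative entries. We write $P(y_{<t})$, $Q(y_{<t})$ and so on for marginals on layers.

### First Part of the Proof

We show that $Q$ is linear in the matrices $K_v$ up to second order. Put $\|f\|_P=\max_y|f(y)|/P(y)$. By (6) and Lemma 5.2, we can fix $C_1$ so that $C_1\gamma_v$ bounds both the entries of $K_v$ and its operator norm for $\|\cdot\|_P$.

Suppose that $\eta=C_1n\gamma(\theta')\le1/16$. Invert each factor in (3) by its Neumann series. The terms of order at least two have total norm at most $(1-\eta)^{-1}-1-\eta\le2\eta^2$. Therefore
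$$\frac{Q(y)}{P(y)}=1+\lambda(y)+\varepsilon(y),\qquad \lambda(y)=-\sum_{v\ge(s+1,1)}\frac{(K_vP)(y)}{P(y)}, \tag{10}$$
with $|\lambda|\le\eta$ and $|\varepsilon|\le2\eta^2$. Let $\bar\lambda$ and $\bar\varepsilon$ denote averages over $y_t\sim p_t$. Then
$$Q(y_{<t})/P(y_{<t})=1+\bar\lambda+\bar\varepsilon\ge7/8. \tag{11}$$

By item 4 of Lemma 5.2, each $K_v$ in (10) belongs to a fixed list of at most $CN$ matrices. The list is indexed by the component, the last-layer flag and the local action pattern. Let $u(\theta')\in\mathbb R^d$ collect their entries, so that $d\le CN$ and $\|u(\theta')\|_\infty\le1$.

The function $\lambda$ is linear in $u(\theta')$. Its coefficients are sums of ratios $P(\tilde y)/P(y)$, with $\tilde y$ differing from $y$ only on some $Z_v$. They do not depend on $\theta'$, and by (6) their $\ell_1$ norm is at most $Cn$. Hence we can write
$$\lambda-\bar\lambda=\langle u(\theta'),\phi_t(y_t)\rangle,$$
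with $\phi_t$ as in the statement.

### Second Part of the Proof

We show that $Q$ makes almost the same prediction as the filter of $\theta'$. This part does not use the bound on $\eta$.

Let $F$ be the tensor product of the matrices $F_v$ over layer $s$. Regard $P(y_{<s},\cdot)$ as a vector indexed by $y_s$, and define
$$c(x)=\sum_{z\in[O]^N}F(y_s,z)\,\big(F^{-1}P(y_{<s},\cdot)\big)(z)\prod_i\mathbb T'_{(s+1,i)}(x^i\mid z^{\mathrm{pa}(i)}).$$
By the definition of the gates,
$$Q(y_{\le t})=\sum_{x\in[S]^N}c(x)\,{\Pr}'(y_{s+1:t}\mid x_{s+1}=x),$$
and the same holds with $t-1$ in place of $t$. The Cauchy–Schwarz inequality gives $|c(x)|\le(\sqrt S/\alpha)^NP(y_{<s})$. Let $b'_k$ be the belief of $\theta'$ at step $k$. By (7),
$$|c(x)|\le\kappa^{3N}\,b'_{s+1}(x)\,P(y_{\le s}). \tag{12}$$

Let $b'^{\,x}_t$ be the belief of $\theta'$ at step $t$ when it is also told that $x_{s+1}=x$. Put
$$\Phi_t(\theta')=\frac1{P(y_{<t})}\sum_x|c(x)|\;{\Pr}'(y_{s+1:t-1}\mid x_{s+1}=x)\;\|b'^{\,x}_t-b'_t\|_1 ,$$
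omitting terms of zero likelihood. Applying the sensors does not increase $\ell_1$ distances. So for every $y$,
$$\big|Q(y_{<t},y)-Q(y_{<t})\,p_{\theta',t}(y)\big|\le\Phi_t(\theta')\,P(y_{<t}). \tag{13}$$

Given $y_{\le s}$, the true probability of $y_{s+1:t-1}$ is $P(y_{<t})/P(y_{\le s})$. Its numerator cancels the denominator of $\Phi_t$. From step $s+1$ on, the algorithm is a deterministic policy. Hence (12) and Assumption 4.4, applied to $\theta'$ from the belief $b'_{s+1}$, give
$$\mathbb E[\Phi_t(\theta')\mid y_{\le s}]\le\kappa^{3N}e^{N-\ell/\tau}.$$
Now use Markov's inequality, a union bound and the choice (4). With probability at least $1-\delta/4$, we have $\Phi_t(\theta')\le\epsilon^{2N}/T$ for all $\theta'\in\Theta_0$ and all $\ell+3\le t\le T$.

### Merge of the Two Parts

Put $\varrho=p_{\theta',t}(y)/p_t(y)$. Divide (13) by $P(y_{<t})p_t(y)$, and use (7), (10) and (11):
$$\big|1+\lambda+\varepsilon-(1+\bar\lambda+\bar\varepsilon)\varrho\big|\le1/T.$$
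Therefore
$$|\varrho-1-(\lambda-\bar\lambda)|\le\tfrac87\Big(4\eta^2+\tfrac1T+2\eta(\eta+2\eta^2)\Big)\le8\eta^2+\tfrac2T .$$
Since $|\lambda-\bar\lambda|\le2\eta$, the lemma follows. ∎

## E PROOFS OF THEOREMS 6.1 AND 6.2

In both theorems the claimed bound is at least a constant multiple of $Nm$. As $\mathcal R_T\le T$, we may assume $t_0<T$ and $T\ge4$.

### Reduction to the Finite Class

Let $\bar\theta\in\Theta_0$ lie in the same cube as $\theta^*$. Couple the $2NT$ local draws of the two models. Under any policy, their trajectory laws are then within $\delta/(4T)$ in total variation, so their optimal $T$-step values differ by at most 1.

By (1), the optimal $T$-step value of a model $\theta$ is within $D$ of $T\rho(\theta)$. Hence $T|\rho(\theta^*)-\rho(\bar\theta)|\le2D+1$. At the price of $2D+1$ in regret and $\delta/4$ in probability, we may therefore assume $\theta^*\in\Theta_0$.

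### Confidence Sets

Group time into rounds. Each triple of the open-loop phase is one round, and each later step is one round. Let $\mathrm H_j^2(\theta)$ be the squared Hellinger distance between the conditional laws of the observations of round $j$ under $\theta$ and $\theta^*$.

The square root of the likelihood ratio, divided by $\prod_j(1-\mathrm H_j^2(\theta)/2)$, is a nonnegative martingale with mean one. By Ville's inequality and a union bound, with probability at least $1-\delta/4$,
$$\mathcal L_t(\theta)-\mathcal L_t(\theta^*)+\sum_{\text{rounds up to }t}\mathrm H_j^2(\theta)\le2\beta \tag{14}$$
for all $\theta\in\Theta_0$ and all times $t$ that end a round. We work on this event.

Then $\theta^*\in\mathcal C_k$ for all $k$, so $\rho(\theta_k)\ge\rho(\theta^*)$. Every $\theta\in\mathcal C_k$ satisfies $\sum_j\mathrm H_j^2(\theta)\le4\beta$ over the rounds completed when $\mathcal C_k$ is formed. In particular, if $\theta\in\mathcal C_0$, each triple in $\mathcal W$ has a round with $\mathrm H_j^2(\theta)\le4\beta/m$. Lemma 5.1 gives
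$$\gamma(\theta)\le C\sqrt{\beta/m}\qquad\text{for all }\theta\in\mathcal C_0. \tag{15}$$

### Regret Decomposition

Let step $t$ belong to epoch $k=k(t)$, and let $b_t^k$ be the belief of $\theta_k$. Put $f_t(y)=r(a_t,y)+h_{\theta_k}((b_t^k)^{a_t,y})\in[0,D+1]$. By (1),
$$\rho(\theta_k)-r(a_t,y_t)=\langle p_{\theta_k,t}-p_t,f_t\rangle+\big(\langle p_t,f_t\rangle-f_t(y_t)\big)+h_{\theta_k}(b^k_{t+1})-h_{\theta_k}(b^k_t).$$
The middle term is a martingale difference, and the last two terms telescope within an epoch. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$,
$$\mathcal R_T\le t_0+D\lceil T/J\rceil+CD\sqrt{T\iota}+2D\,\mathcal E,\qquad \mathcal E=\sum_{t>t_0}\|p_{\theta_{k(t)},t}-p_t\|_1. \tag{16}$$
Each theorem uses one more event of probability at least $1-\delta/4$ to bound $\mathcal E$.

### Final Regret Result for Theorem 6.1

By (4), $n\le C\tau N^2\iota$, and so $m\le C\tau N^{5/2}\iota^{3/2}\sqrt T$. By (15), every $\theta\in\mathcal C_0$ has $C_1n\gamma(\theta)\le\bar\eta$, where $\bar\eta^2=Cn\sqrt{\beta/T}$.

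If $\bar\eta>1/16$, then $T\le Cm$ and there is nothing to prove. Otherwise, work on the event of Lemma 5.4. It covers all $t>t_0$, since $t_0\ge3n\ge\ell+3$. Put $\zeta=8\bar\eta^2+2/T$, so that $T\zeta\le Cm$. Define
$$\Sigma_t=\sum_yp_t(y)\phi_t(y)\phi_t(y)^\top,\qquad \chi_t(\theta)^2=\sum_yp_t(y)\Big(\frac{p_{\theta,t}(y)}{p_t(y)}-1\Big)^2 .$$
For $\theta\in\mathcal C_0$, the likelihood ratio is at most $1+2\bar\eta+\zeta\le2$. Hence
$$\|p_{\theta,t}-p_t\|_1\le\chi_t(\theta),\qquad \chi_t(\theta)^2\le6\,\mathrm H^2(p_{\theta,t},p_t),\qquad \big|\chi_t(\theta)-\|u(\theta)\|_{\Sigma_t}\big|\le\zeta .$$

Let $V_k$ be $I/d$ plus the sum of $\Sigma_t$ over all steps of epochs $1,\dots,k-1$. Since $\theta_k\in\mathcal C_k$,
$$\|u(\theta_k)\|_{V_k}^2\le\beta':=1+48\beta+2T\zeta^2 .$$
We have $\operatorname{tr}\Sigma_t\le Cn^2$ and $n\le m\le T$. Bounding the determinant through the trace gives
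$$\sum_k\log\frac{\det V_{k+1}}{\det V_k}\le\Lambda:=d\log(1+CTn^2)\le CN\iota .$$

Call epoch $k$ good if $\det V_{k+1}\le2\det V_k$. At most $2\Lambda$ epochs are not good, and they contribute at most $4\Lambda J$ to $\mathcal E$.

The largest eigenvalue of $V_k^{-1/2}(V_{k+1}-V_k)V_k^{-1/2}$ is at most $\det V_{k+1}/\det V_k-1$. Also $x-1\le2\log x$ on $[1,2]$. So in a good epoch,
$$\sum_{t:\,k(t)=k}\|u(\theta_k)\|_{\Sigma_t}^2\le2\beta'\log\frac{\det V_{k+1}}{\det V_k}.$$
Summing over good epochs and applying the Cauchy–Schwarz inequality,
$$\mathcal E\le\sqrt{2T\beta'\Lambda}+T\zeta+4\Lambda J\le CN\iota\sqrt T+C\sqrt{N\iota}\;m\le C\tau N^3\iota^2\sqrt T .$$
Finally, $t_0\le CNm\le C\tau N^{7/2}\iota^{3/2}\sqrt T$. Substituting into (16) proves Theorem 6.1. ∎

### Final Regret Result for Theorem 6.2

Apply Lemma 5.3 to the policy defined by the algorithm. Take $\bar\gamma_v=C$ in the first two layers and $\bar\gamma_v=\gamma(\theta)$ elsewhere. This gives
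$$\mathbb E\exp\big(\mathcal L_T(\theta^*)-\mathcal L_T(\theta)\big)\le\exp\big(CN+CNT\gamma(\theta)^2\big).$$
By Markov's inequality and a union bound, with probability at least $1-\delta/4$, every $\theta\in\Theta_0$ satisfies
$$\mathcal L_T(\theta^*)-\mathcal L_T(\theta)\le\beta+CN+CNT\gamma(\theta)^2 .$$
There is only one epoch. Combine this bound for $\theta_1$ with (14), (15), $\beta\le CN\iota$ and $m\le T$:
$$\sum_{t>t_0}\mathrm H^2(p_{\theta_1,t},p_t)\le CN^2\iota T/m .$$
Hence $\mathcal E\le CNT\sqrt{\iota/m}$. By (16), $\mathcal R_T\le CNm+CDNT\sqrt{\iota/m}$, and the choice of $m$ proves Theorem 6.2. ∎

### Proof of Corollary 6.3

Let $\Theta_0$ be the union of the finite classes for all admissible graphs. This adds $\mathcal O(\Delta N\log(2N))$ to $\beta$.

To compare $\theta^*$ with a candidate, regard both as models on the union of their graphs, which has degree at most $2\Delta$. The sets $I_i$ then have size at most some $r_0=\mathcal O(\Delta^5)$. Choose $\mathcal W$ to cover the action patterns on every set of at most $r_0$ components, so that $|\mathcal W|\le CN^{r_0}$. Lemmas 5.1–5.3 then apply to each pair of models.

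In Lemma 5.4, extend each $K_v$ by the identity to all nodes of $I_i$ in its layers, and add the set $I_i$ to its index. The vector $u(\theta)$ is zero at indices that its union graph does not use. The features remain independent of $\theta$, while $d$ and the bound on $\|\phi_t\|_1$ grow by a factor of at most $CN^{r_0}$. The rest of both proofs is unchanged. ∎

## F PROOF OF PROPOSITION 4.5

Let $V$ be the optimal value function with discount $\lambda<1$. It is convex in the belief. For Assumption 4.3 it suffices to bound the span of $V$ on $\mathcal B_\theta$ uniformly in $\lambda$. Indeed, $\mathcal B_\theta$ is countable, so $V-\inf_{\mathcal B_\theta}V$ and $(1-\lambda)\inf_{\mathcal B_\theta}V$ converge pointwise along some sequence $\lambda\to1$. The limits solve (1).

### Independent Components

Reachable beliefs are products. Let $\omega_i$ be the supremum of the change in $V$ caused by replacing the $i$-th factor of a product belief.

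Take two product beliefs that differ only in factor $i$. Play the optimal action of the first in both, and couple the observations of the other components. The updated factors $b^i_+$ and $\tilde b^i_+$ satisfy $b_+^i\ge\epsilon\ge\epsilon\tilde b_+^i$ entrywise. So $b^i_+$ is a mixture that gives weight $\epsilon$ to $\tilde b^i_+$. Convexity yields $\omega_i\le1+(1-\epsilon)\omega_i$. The span is therefore at most $N/\epsilon$.

Given the observations, each component is a Markov chain. Its kernels are proportional to $\mathbb T_i(s'\mid s,a)\psi(s')$ for some $\psi\ge0$, and hence are at least $\epsilon\psi(s')/\sum\psi$. Each step thus contracts total variation by $1-\epsilon$. The left side of Assumption 4.4 is at most $2N(1-\epsilon)^\ell\le e^{N-\epsilon\ell}$.

### Weakly Coupled Components

**Dobrushin's estimates** Consider a random field on finitely many sites. Let $c_{vw}$ bound the change, in total variation, of the conditional law at $v$ when $x_w$ changes. Assume that the row sums of $c$ are less than one, and put $\mathbb D=\sum_{k\ge0}c^k$. Write $\mathrm{osc}_vf$ for the oscillation of $f$ in $x_v$. We use two facts (Georgii, 2011, Theorem 8.20 and Proposition 8.34).

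- If the single-site conditional laws of a second field differ from those of the first by at most $\varepsilon_w$ at each site $w$, then the two expectations of $f$ differ by at most $\sum_{v,w}\mathrm{osc}_vf\,\mathbb D_{vw}\,\varepsilon_w$.
- $|\mathrm{Cov}(f,\tilde f)|\le\frac14\sum_{v,w}\mathrm{osc}_vf\,\mathbb D_{vw}\,\mathrm{osc}_w\tilde f$.

Call a law on layers $1,\dots,t$ a *weak field* if it is proportional to
$$\prod_v\varphi_v(x_v)\,e^{J_v(x_v,x_{\mathrm{pa}(v)})},$$
where $|J_v|\le g$, $\varphi_v\ge0$, and $\varphi_v>0$ on the last layer. Write $\mathbb T_i(s\mid x,a)=\mathbb T_i(s\mid x^\circ,a)e^{J}$ for a fixed $x^\circ$. This shows that the law of $x_{1:t}$ given $y_{<t}$ is a weak field.

In a weak field we may take $c_{vw}$ to be $g$ times the number of factors $J$ containing both $v$ and $w$. The row sums are then at most $\vartheta=g\Delta(\Delta+1)\le1/64$. Also $c_{vw}=0$ unless the layers of $v$ and $w$ differ by at most one. Put $|\!|\!|f|\!|\!|=\sum_v\mathrm{osc}_vf$. The two facts give
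$$|\!|\!|\,\mathbb E[f\mid x_t]\,|\!|\!|\le\sum_{v=(k,i)}\frac{\vartheta^{t-k}}{1-\vartheta}\,\mathrm{osc}_vf,\qquad |\mathrm{Cov}(f,\tilde f)|\le|\!|\!|f|\!|\!|\max_w\mathrm{osc}_w\tilde f. \tag{17}$$

**Forgetting** Apply the first fact to layers $2,\dots,\ell+1$ with two different values of $x_1$. The left side of Assumption 4.4 is at most $2N\vartheta^\ell/(1-\vartheta)\le e^{N-\ell}$.

**Bias span** For a belief $b>0$, let $\mathsf a_b(x)$ be the discounted reward, from hidden state $x$, of a fixed stationary optimal policy initialized at $b$. Then $V(b)=\langle b,\mathsf a_b\rangle$ and $V(\tilde b)\ge\langle\tilde b,\mathsf a_b\rangle$ for all $\tilde b$.

Let $\Omega$ be the least constant such that
$$|\mathrm{Cov}(f,\mathsf a_b(x_t))|\le\Omega\,|\!|\!|f|\!|\!|$$
for all $f$ and all weak fields, where $b$ is the marginal of the last layer. It is at most $1/(1-\lambda)$.

Consider a smooth path of weak fields. Let $f$ be the derivative of the logarithm of the unnormalized density, or of a marginal containing the last layer. Then $V(b)$ is Lipschitz along the path, and its derivative is $\mathrm{Cov}(f,\mathsf a_b)$ almost everywhere.

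We show that $\Omega\le2$. Extend a weak field by one step under the optimal action $a$. Write $y$ for the observation and $b^+=b^{a,y}$. The law of total covariance gives
$$\mathrm{Cov}(f,\mathsf a_b)=\mathrm{Cov}(f,r(a,y))+\lambda\,\mathrm{Cov}(f,V(b^+))+\lambda\,\mathbb E\,\mathrm{Cov}\big(f,\mathsf a_{b^+}(x_{t+1})\mid y\big).$$
We bound the absolute values of the three terms.

The first is at most $|\!|\!|f|\!|\!|$.

In the third, the extended field given $y$ is weak, and we may replace $f$ by $\mathbb E[f\mid x_{t+1},y]$. By (17), this term is at most $\Omega|\!|\!|f|\!|\!|\,\vartheta/(1-\vartheta)$.

For the second, note that changing $y^i$ changes only $\varphi_{(t,i)}$. Interpolate linearly between its two normalized values, and sum out $x_{(t,i)}$. This leaves a factor in $[e^{-(\Delta+1)g},e^{(\Delta+1)g}]$ that depends on at most $2\Delta^2$ nodes. Its logarithmic derivative is at most $8\Delta g$ in absolute value, so its total oscillation is at most $32\Delta^3g\le1/4$. Hence $V(b^+)$ changes by at most $\Omega/4$ when $y^i$ changes. The function $\mathbb E[V(b^+)\mid x_t]$ obeys the same bound in each $x_t^i$. By (17), the second term is at most $\Omega|\!|\!|f|\!|\!|/4$.

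Together these give $\Omega\le1+\Omega/4+\Omega/63$, so $\Omega\le2$.

Finally, take a reachable belief and scale all the $J_v$ in its weak field linearly to zero. The logarithmic derivative is $f=\sum_vJ_v$, and (17) gives $|\!|\!|\,\mathbb E[f\mid x_t]\,|\!|\!|\le N$. So $V$ changes by at most $2N$ along this path, which ends at a product law with entries at least $\epsilon$. Geometric interpolation between two such product laws changes $V$ by at most $4N\log(1/\epsilon)$. The span is therefore at most $4N(1+\log(1/\epsilon))$. ∎
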